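\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\Z}{\m{Z}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\idc}{\mathrm{idc}}
\newcommand{\enc}[1]{\langle #1 \rangle}
\newcommand{\code}[1]{\ulcorner #1 \urcorner}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Termination of a Single Proper Combinator is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
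\maketitle

\begin{abstract}
Uncurrying gives first-order structure to the applied constants of an
applicative rewrite system, but not to its applied variables. We show that
applied variables alone account for the full difficulty of the termination
problem. A proper combinator is a rule $\Z\,x_1 \cdots x_N \to r$ whose
right-hand side is built from $x_1,\dots,x_N$ by application. We prove that
it is $\Pi^0_2$-complete to decide whether one such rule terminates on all
untyped terms. This holds for every sufficiently large fixed arity $N$, and
even if the rule is non-erasing and has a second-order simple type. The same
is true of innermost termination and of weak normalization. Moreover, every
computable function is eventually dominated by the innermost derivational
complexity of a terminating combinator of this kind.
\end{abstract}

\section{Introduction}

Applicative term rewrite systems express higher-order programs by untyped
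first-order rules over constants and one application symbol. A successful
way to analyze them is the uncurrying transformation of Hirokawa,
Middeldorp, and Zankl~\cite{HMZ08}, whose effect on innermost termination
and derivational complexity is studied in~\cite{ZHM11}. It turns applied
constants into ordinary function symbols and leaves applied variables, the
so-called head variables, as they are. This raises the question how hard the
remaining part is.

The purest instance is a single \emph{proper combinator}, such as
$\m{S}\,x\,y\,z \to x\,z\,(y\,z)$. It has one constant and one rule, and it
uses neither pattern matching nor recursion. Uncurrying does not change its
right-hand side. Termination of these systems has been investigated one
combinator at a time~\cite{W00,PS01,EZ15,NI24}. We prove that the general
problem is $\Pi^0_2$-complete, and hence exactly as hard as termination of
arbitrary finite rewrite systems. Hardness holds for every sufficiently
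large fixed arity, and for combinators that erase no argument and have a
second-order simple type, as function composition does. The type restricts
only the rule. Termination always refers to all untyped terms.

Simulating a machine from well-formed start terms is the easier half of the
proof. The harder half is to show that no other term starts an unintended
infinite computation. A combinator cannot test the shape of its arguments,
so every partial application of it may be supplied wherever code or data is
expected. We design the rule such that ill-formed code uses up a weight
which no rewrite step increases.

\smallskip

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:word} introduces
the machines to be simulated. In Section~\ref{sec:comb} we transform a
machine into a combinator and prove that this preserves and reflects
termination. Section~\ref{sec:main} derives the results on undecidability
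and derivational complexity. Related work is discussed in
Section~\ref{sec:con}.

\section{Preliminaries}
\label{sec:pre}

\subsection{Term Rewriting}

Standard notions for term rewrite systems (TRSs) are used as in~\cite{BN98}.
A TRS is \emph{(innermost) terminating} if it has no infinite (innermost)
rewrite sequence, and \emph{weakly normalizing} if every term has a normal
form. Termination implies innermost termination, which implies weak
normalization. For finite TRSs all three properties are in $\Pi^0_2$. For
the first two this follows from K\"onig's lemma, by which they state that
every term has a bound on the length of its (innermost) rewrite sequences.

The size of a term $t$ is written $|t|$. The \emph{derivational complexity}
$\dc_\RR(k)$ of a finite terminating TRS $\RR$ is the greatest length of a
rewrite sequence that starts from a term of size at most $k$. Restricting to
innermost sequences gives $\idc_\RR(k)$. Following~\cite{ZHM11}, a
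transformation \emph{preserves} a property that passes from its input to its
output and \emph{reflects} one that passes from its output to its input.

\subsection{Combinators}

We consider terms built from variables, one constant $\Z$, and a binary
application symbol, which is written as left-associative juxtaposition. The
term $u$ applied to $j$ copies of $v$ is abbreviated to $u\,v^j$.

A \emph{proper combinator} of \emph{arity} $N$ is a TRS with a single rule
$\Z\,x_1 \cdots x_N \to r$, where $x_1,\dots,x_N$ are distinct variables and
$r$ is built from them by application. It is \emph{non-erasing} if every
$x_j$ occurs in $r$. It is \emph{second-order typable} if the variables can
be given simple types of the form $o$ or $o \to \dots \to o$, over one base
type $o$, such that $r$ has type $o$.

Replacing all variables by $\Z$ keeps an infinite rewrite sequence infinite.
Hence it suffices to prove termination for ground terms. A ground term has
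the form $t = \Z\,t_1 \cdots t_k$. We call $t_1,\dots,t_k$ its
\emph{arguments} and $\len(t) = k$ its \emph{length}. The content of
\emph{slot} $j$ is $t[j] = t_j$ for $1 \le j \le k$, and by convention
$t[j] = \Z$ for $j > k$. Ground terms other than $\Z$ are called
\emph{compound}. A rewrite step from $t$ either takes place inside an
argument or contracts the prefix $\Z\,t_1 \cdots t_N$. We speak of an
\emph{internal step} and a \emph{head step}, respectively. A head step is
possible if and only if $\len(t) \ge N$.

\subsection{Counter Machines}

A \emph{counter machine} has finitely many states and finitely many counters
with values in $\NN$. Each state carries one instruction:
\begin{itemize}
\item $\m{add}(i,c,q')$ adds the constant $c \in \NN$ to counter $i$ and
moves to state $q'$;
\item $\m{test}(i,q',q'')$ decrements counter $i$ and moves to $q'$ if the
counter is positive, and moves to $q''$ otherwise;
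\item $\m{halt}$ ends the run.
\end{itemize}
A machine is \emph{mortal} if it has no infinite run, whatever the initial
state and counter values. Let $\varphi_0,\varphi_1,\dots$ be a standard
enumeration of the partial computable functions. The set of all $\alpha$
such that $\varphi_\alpha$ is total is $\Pi^0_2$-complete~\cite{R67}.
Mortality of counter machines is known to be $\Pi^0_2$-complete as well,
see~\cite{KS07}. We need this for machines of fixed size, so we recall the
usual argument with a clock.

\begin{lemma}
\label{lem:counter}
There is a computable family $(M_\alpha)_{\alpha \in \NN}$ of counter
machines, which differ only in the constant of one instruction and have a
state $\m{start}$ and a counter $X$, with the following properties.
\begin{enumerate}
\item $M_\alpha$ is mortal if and only if $\varphi_\alpha$ is total.
\item The run from $\m{start}$ with $X = x$ and all other counters zero is
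finite if and only if $\varphi_\alpha(x)$ is defined. In that case it has at
least $\varphi_\alpha(x)$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a universal counter machine $U$ in which every addition adds
$1$~\cite{M67}. Started with $\alpha$ and $x$ in its first two counters and
zero elsewhere, it halts if and only if $\varphi_\alpha(x)$ is defined, and
then it leaves this value in its third counter. The machine $M_\alpha$ has
the counters of $U$, two counters $X$ and $Y$, a clock, and an auxiliary
counter.

From $\m{start}$ it empties all counters except $X$ and $Y$, adds $\alpha$
to the first counter of $U$, and increments $Y$. It copies $X$ to the second
counter of $U$ and $Y$ to the clock, each time by two loops through the
auxiliary counter which restore the source. Then it runs $U$ from its
initial state, decrementing the clock before every instruction. It halts if
$U$ does, and it returns to $\m{start}$ if it finds the clock empty.

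Each loop other than the return to $\m{start}$ decrements a counter that it
never increases. Hence every run halts or reaches $\m{start}$. From
$\m{start}$ with $X = x$ the machine runs $U$ on $(\alpha,x)$ with ever
larger time bounds, so it halts if and only if $\varphi_\alpha(x)$ is
defined. In the last round the third counter of $U$ rises from $0$ to
$\varphi_\alpha(x)$ by unit increments. Both claims follow.
\end{proof}

\section{Word Machines}
\label{sec:word}

A combinator can examine a piece of data only by executing it. We therefore
pass to machines in which control states and data are both letters. One
register, the \emph{head}, is read destructively. Its first letter selects
an update, and the rest of its content moves to another register, the
\emph{tail}.

\begin{definition}
A \emph{word machine} $W$ has an alphabet $\Sigma = \{0,\dots,n-1\}$ and
registers $\xi_0,\dots,\xi_d$, where $n,d \ge 1$. The tail is $\xi_0$ and
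the head is $\xi_d$. An \emph{expression} has the form $w$ or $w\,\xi_j$
with $w \in \Sigma^*$ and $0 \le j < d$. For all $a \in \Sigma$ and
$1 \le i \le d$ the machine specifies an expression $\delta(a,i)$. These
updates are \emph{copyless}: for every $a$, each register occurs in at most
one of $\delta(a,1),\dots,\delta(a,d)$.

A \emph{configuration} is a tuple of $d+1$ words. A step that \emph{reads}
the letter $a$ has the form
\[
(w_0,\dots,w_{d-1},a\,w) \vdash (w,w_1',\dots,w_d')
\]
where $w_i'$ is $\delta(a,i)$ with every $\xi_j$ replaced by $w_j$. A
configuration with empty head has no successor. The machine is \emph{mortal}
if no configuration starts an infinite run.
\end{definition}

Let $M$ be a counter machine with $m$ counters. The word machine $W(M)$ has
the registers $T,X_1,\dots,X_m,K_+,K_0,H$, with tail $T$ and head $H$. Its
\emph{data letters} are $\m{s}$ and $\m{z}$. Its \emph{control letters} are
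the states of $M$ and a further letter $\bar q$ for each state $q$ that
carries a test. The simultaneous updates are listed below. Unless stated
otherwise, $X_1,\dots,X_m$ keep their contents and $K_+$ and $K_0$ are
emptied.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\hline
\text{letter} & \text{instruction of $q$} & \text{update} \\
\hline
q & \m{add}(i,c,q') & H := q',\ \ X_i := \m{s}^c X_i \\
q & \m{halt} & H := \epsilon \\
q & \m{test}(i,q',q'') &
  H := X_i,\ \ X_i := \m{z},\ \ K_+ := \bar q,\ \ K_0 := q'' \\
\bar q & \m{test}(i,q',q'') & H := q',\ \ X_i := T \\
\m{s} & & H := K_+ \\
\m{z} & & H := K_0 \\
\hline
\end{array}
\]
A configuration of $W(M)$ \emph{represents} the configuration
$(q,v_1,\dots,v_m)$ of $M$ if $H = q$ and $X_i = \m{s}^{v_i}\m{z}$ for all
$i$.

\begin{lemma}
\label{lem:word}
The run of $W(M)$ from a representing configuration is at least as long as
the corresponding run of $M$, and it is finite if that run is finite.
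Moreover, $W(M)$ is mortal if and only if $M$ is mortal.
\end{lemma}
\begin{proof}
An addition is simulated by reading $q$, a test of an empty counter by
reading $q,\m{z}$, and a test of a positive counter by reading
$q,\m{s},\bar q$. A halting state empties the head. This proves the first
claim and shows that $M$ is mortal if $W(M)$ is.

For the converse consider any infinite run of $W(M)$. Call the letter
occurrences of its first configuration \emph{old} and those written later
\emph{new}. A step destroys the occurrence that it reads and copies none. So
from some point on only new letters are read. By induction on the run, a new
control letter occurs only as the entire content of $K_+$, $K_0$, or $H$. In
particular it never occurs in $T$ or in any $X_i$.

Two consecutive steps cannot both read data letters, because the first would
empty $K_+$ and $K_0$ and the second would then empty $H$. Hence a control
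letter is read after the above point. Since reading $\bar q$ puts a state
into $H$, the run reaches a configuration in which $H$ is a state $q$ and
after which only new letters are read.

Let $v_i$ be the number of leading letters $\m{s}$ in $X_i$. We claim that
$(q,v_1,\dots,v_m)$ has a successor in $M$, and that the run reaches a
configuration which yields this successor in the same way. The instruction
of $q$ is not $\m{halt}$, and the case of an addition is immediate. For
$\m{test}(i,q',q'')$ the letter read after $q$ is the first letter of $X_i$.
This letter exists and is new, so it is a data letter. If it is $\m{z}$ then
$v_i = 0$ and the run reaches $H = q''$ with $X_i = \m{z}$. If
$X_i = \m{s}\,w$ then the run reaches $H = q'$ with $X_i = w$. The other
counters are unchanged. Repeating the claim gives an infinite run of $M$.
\end{proof}

\section{From Word Machines to Combinators}
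\label{sec:comb}

The right-hand side of a proper combinator cannot mention $\Z$. The familiar
remedy is to pass the combinator to itself as an argument. The following
example shows that this does not preserve termination in general.

\begin{example}
\label{ex:self}
The rule $\m{f}\,x\,y\,z \to y\,z\,\m{f}$ decreases the size of terms and
hence terminates. If $\m{f}$ is represented by $\Z\,\Z$, the rule is
simulated by the proper combinator
\[
\Z\,e\,x\,y\,z \to y\,z\,(e\,e)
\]
However, for $u = \Z\,\Z\,\Z\,\Z$ and $v = \Z\,u\,(\Z\,\Z)$ we have
$u\,u \to v$, and therefore $v\,v\,v \to v\,v\,(u\,u) \to v\,v\,v$.
\end{example}

Here the compound term $u$ sits in slot $1$, which was meant for $\Z$. It is
duplicated, and one copy puts the other back into slot $1$. In our
construction every applied variable receives $e$ as its first argument. Thus
a term that is handed a copy of itself in a later slot cannot move that copy
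into slot~$1$.

\subsection{The Transformation}

For the rest of this section fix a word machine $W$ with $n$ letters and
registers $\xi_0,\dots,\xi_d$. Put
\[
b = n+2 \qquad p = b+1 \qquad s_0 = p \qquad
s_i = 2p + in \ \ (1 \le i \le d) \qquad h = s_d
\]
and fix any $N \ge h+3 = (d+2)n+9$. Some of the variables $x_1,\dots,x_N$
get a second name:
\[
e = x_1 \qquad f_a = x_{a+2} \ \ (a \in \Sigma) \qquad g = x_b \qquad
y_i = x_{s_i} \ \ (0 \le i \le d)
\]
Slots $1,\dots,b$ are meant to contain $\Z$, and slot $s_i$ is meant to
contain register $\xi_i$. The letter $a$ will be represented by a partial
application of length $p+a$.

\begin{definition}
Expressions are translated into terms by
\[
\enc{\epsilon} = e \qquad\qquad \enc{\xi_j} = y_j \qquad\qquad
\enc{a\,\pi} = f_a\,e^b\,\enc{\pi}\,e^a
\]
Let $z_1,\dots,z_\ell$ list the variables $x_j$ with $b < j \le N$ and
$j \ne h$. Put $G_0 = \enc{0\,1 \cdots (n-1)}$ and
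$G_j = g\,e^h\,z_j\,G_{j-1}$ for $1 \le j \le \ell$. The proper combinator
$\ZZ(W)$ is the rule
\[
\Z\,x_1 \cdots x_N \to y_d\,A_1 \cdots A_{N-1}
\]
where
\[
A_j = \begin{cases}
\enc{\delta(a,i)} &
  \text{if $j = p+in-a$ with $a \in \Sigma$ and $1 \le i \le d$} \\
G_\ell & \text{if $j = N-1$} \\
e & \text{otherwise}
\end{cases}
\]
Its right-hand side is denoted by $r$.
\end{definition}

The numbers $p+in-a$ take each of the values $p+1,\dots,p+dn$ exactly once,
and $p+dn < h < N-1$. So the definition is unambiguous and
$A_1 = \dots = A_p = A_h = e$.

\begin{example}
Let $n = 2$, $d = 1$, $\delta(0,1) = 1\,\xi_0$, and $\delta(1,1) = \xi_0$.
Then $b = 4$, $p = 5$, and $h = 12$. For $N = 15$ we obtain
\[
r = y_1\;e^5\;y_0\;(f_1\,e^4\,y_0\,e)\;e^6\;G_\ell
\]
If $y_1$ is instantiated by a term of length $5$, representing the letter
$0$, then $A_7$ arrives in slot $12$. A term of length $6$ sends $A_6$ there
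instead. Although $y_0$ is duplicated, only one copy reaches a register.
\end{example}

The \emph{components} of $r$ are $A_1,\dots,A_{N-1}$ and, recursively, the
arguments of components. A non-variable component is of the form
$\enc{a\,\pi}$ or $G_j$ with $j \ge 1$. It consists of one of the variables
$x_2,\dots,x_b$ applied to fewer than $N$ arguments, the first $b$ of which
are $e$.

\begin{lemma}
\label{lem:shape}
The combinator $\ZZ(W)$ is non-erasing and second-order typable.
\end{lemma}
\begin{proof}
All variables except $y_d$ occur in $G_\ell$, and $y_d$ occurs at the head
of $r$. Each occurrence of $f_a$, $g$, and $y_d$ has exactly $p+a$, $h+2$,
and $N-1$ arguments, respectively. No other variable is applied.
\end{proof}

Let $t \to t'$ be a head step between ground terms. We always write $\sigma$
for the substitution $\{x_j \mapsto t[j] \mid 1 \le j \le N\}$. With
$u = t[h]$ and $k = \len(u)$ we have
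\begin{equation}
\label{eq:step}
\len(t') = \len(t)+k-1
\qquad\text{and}\qquad
t'[j] = \begin{cases}
u[j] & \text{if $1 \le j \le k$} \\
A_{j-k}\sigma & \text{if $k < j \le h$}
\end{cases}
\end{equation}
The next lemma says that no register is copied into two registers, even if
$k$ is not the length of a letter.

\begin{lemma}
\label{lem:affine}
For every $k \ge 0$, each of the terms $A_{s_i-k}$ with $0 \le i \le d$ and
$s_i > k$ is the translation of an expression. Each of $y_0,\dots,y_{d-1}$
occurs in $A_{s_i-k}$ for at most one $i$.
\end{lemma}
\begin{proof}
If $s_0 > k$ then $A_{s_0-k} = e = \enc{\epsilon}$. For $i \ge 1$ the
indices $s_i-k$ are at most $h$, pairwise distinct, and congruent modulo
$n$. So those of the form $p+i'n-a$ share the same letter $a$ and have
distinct $i'$. At the remaining indices we find $e$. The claim follows
because the update for $a$ is copyless.
\end{proof}

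\subsection{Reflecting Termination}

From now on $t$, $u$, and $v$ range over ground terms, and $\to$ refers to
$\ZZ(W)$. A term $t$ is \emph{pure} if $t[1] = \dots = t[b] = \Z$. A pure
term of length $p+a$ with $a \in \Sigma$ is a \emph{cell} for $a$. Every
term is assigned a word and a configuration:
\[
\omega(t) = \begin{cases}
a\,\omega(t[p]) & \text{if $t$ is a cell for $a$} \\
\epsilon & \text{if $t$ is not a cell}
\end{cases}
\qquad\qquad
\conf(t) = \bigl(\omega(t[s_0]),\dots,\omega(t[s_d])\bigr)
\]

\begin{lemma}
\label{lem:pure}
Let $t \to t'$ be a head step with $t$ pure, and let $u = t[h]$.
\begin{enumerate}
\item If $u$ is a cell for $a$ then $t'$ is pure, $\len(t') \ge N$,
$t'[s_0] = u[p]$, and $t'[s_i] = \enc{\delta(a,i)}\sigma$ for
$1 \le i \le d$. Moreover, $\conf(t) \vdash \conf(t')$.
\item If $u = \Z$ then $t'$ is pure, $t'[h] = \Z$, and
$\len(t') = \len(t)-1$.
\end{enumerate}
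\end{lemma}
\begin{proof}
We apply~\eqref{eq:step}. In the first case $k = p+a$, so $b < s_0 \le k$
and $s_i-k = p+in-a$ for $i \ge 1$. Since $\sigma$ maps $e$ and all $f_a$ to
$\Z$, the word $\omega(\enc{\pi}\sigma)$ is the expression $\pi$ with each
$\xi_j$ replaced by $\omega(t[s_j])$. This gives
$\conf(t) \vdash \conf(t')$. In the second case $k = 0$, and we use
$A_1 = \dots = A_b = A_h = e$.
\end{proof}

The \emph{code} $\code{w}$ of a word $w$ is $\enc{w}$ with all variables
replaced by $\Z$. For a configuration $\gamma = (w_0,\dots,w_d)$ let
$t_\gamma$ be the term of length $N$ with $\code{w_i}$ in slot $s_i$ and
$\Z$ in all other slots. Each letter contributes fewer than $N$ occurrences
of $\Z$, so
\begin{equation}
\label{eq:size}
|t_\gamma| \le 2N\,(|w_0| + \dots + |w_d| + 2)
\end{equation}

\begin{lemma}
\label{lem:simulate}
There is only one maximal rewrite sequence from $t_\gamma$. It is innermost,
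it is at least as long as the run of $W$ from $\gamma$, and it is finite if
that run is finite.
\end{lemma}
\begin{proof}
A pure term of length at least $N$ whose arguments are normal forms has
exactly one redex. After the head step the arguments are again normal forms,
since $\sigma$ turns each non-variable component into $\Z$ applied to fewer
than $N$ normal forms. By Lemma~\ref{lem:pure}(1) the sequence follows the
run of $W$ step by step, with the codes of the register contents in slots
$s_0,\dots,s_d$. If the run ends then slot $h$ contains
$\code{\epsilon} = \Z$. By Lemma~\ref{lem:pure}(2) the length then drops to
$N-1$, and a normal form is reached.
\end{proof}

\subsection{Preserving Termination}

We now turn to arbitrary ground terms. Both sides of a rewrite step are
compound, because $r$ is an application. Hence an internal step changes
neither the length of a term nor the set of slots that contain $\Z$. In
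particular it does not affect whether the term is pure or a cell.

\begin{lemma}
\label{lem:internal}
If $t \to t'$ then $\omega(t) = \omega(t')$. If the step is internal then
also $\conf(t) = \conf(t')$.
\end{lemma}
\begin{proof}
The two sides of a head step have length at least $N-1$, so neither is a
cell. For an internal step the first claim follows from the remark above by
induction on $t$. The second claim is the first one applied to the rewritten
argument.
\end{proof}

The weight defined next measures how far a term is from being well-formed.
It looks only at slots $1,\dots,b$ and $s_0,\dots,s_d$. Slots $2,\dots,b$
are expensive because the rule copies their contents. Slot $1$ is more
expensive, because its content may be copied into slots $2,\dots,b$ of new
terms. It may even be copied into slot $1$ of a new term, but then an
exponent $\tau$ decreases.

\begin{definition}
Let $L = (b+2)\,|r|$. Put $\iota(t) = 0$ if $t = \Z$ or
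$p \le \len(t) < p+n$, and $\iota(t) = 1$ otherwise. Further put
\[
\tau(t) = \begin{cases}
4 & \text{if $t[j] = \Z$ for some $2 \le j \le b$} \\
3 & \text{if $t[2],\dots,t[b]$ are compound and $t[h] = \Z$} \\
2 & \text{if $t[2],\dots,t[b]$ and $t[h]$ are compound}
\end{cases}
\]
The \emph{weight} of $t$ is $\mu(t) = \lambda(t) + \rho(t)$. Here
$\lambda(\Z) = \rho(\Z) = \nu(\Z) = 0$, and for compound $t$
\[
\lambda(t) = \iota(t) + L^{\tau(t)}\,\nu(t[1]) + L \sum_{j=2}^{b} \nu(t[j])
\qquad
\rho(t) = \sum_{i=0}^{d} \mu(t[s_i])
\qquad
\nu(t) = \mu(t)+1
\]
\end{definition}

Appending arguments to a term cannot increase $\tau$. For a head step
$t \to t'$ we have $\iota(t) = \iota(t') = 1$. With $u = t[h]$ and
$k = \len(u)$, the definition and~\eqref{eq:step} give
\begin{equation}
\label{eq:rho}
\rho(t) = \mu(u) + \sum_{j<d} \mu(y_j\sigma)
\qquad\qquad
\rho(t') = \rho(u) + \sum_{i \,:\, s_i > k} \mu(A_{s_i-k}\sigma)
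\end{equation}

\begin{lemma}
\label{lem:weak}
If $t \to t'$ is a head step and $t$ is pure then
$\mu(t') \le \mu(t) - \iota(t[h])$.
\end{lemma}
\begin{proof}
Let $u = t[h]$. A cell $v$ satisfies $\lambda(v) = 0$ and $\len(v) < s_1$,
so $\mu(v) = \mu(v[p])$. Since $t$ is pure, it follows that
$\mu(\enc{w}\sigma) = 0$ and $\mu(\enc{w\,\xi_j}\sigma) = \mu(y_j\sigma)$.
Now~\eqref{eq:rho} and Lemma~\ref{lem:affine} yield
$\rho(t') \le \rho(t) - \lambda(u)$. Because $A_1\sigma,\dots,A_b\sigma$ are
all $\Z$, we have $t'[j] = u[j]$ for $j \le b$. Together with
$\tau(t') \le \tau(u)$ this gives
$\lambda(t') \le \lambda(u) - \iota(u) + 1$. Adding the two inequalities and
using $\lambda(t) = 1$ proves the claim.
\end{proof}

The following lemma is the core of the argument. Its second claim is needed
because the step may create redexes in slots that the weight ignores.

\begin{lemma}
\label{lem:strict}
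If $t \to t'$ is a head step and $t$ is not pure then $\mu(t') < \mu(t)$.
Moreover, $\mu(B\sigma) < \mu(t)$ for every non-variable component $B$.
\end{lemma}
\begin{proof}
We abbreviate
\[
c = \tau(t) \qquad E = \nu(t[1]) \qquad F = \sum_{j=2}^{b} \nu(t[j]) \qquad
D = (b+2)\,(L^{c-1}E + F)
\]
By the choice of $L$,
\begin{equation}
\label{eq:budget}
\mu(t) = 1 + |r|\,D + \rho(t)
\end{equation}
Since $t$ is not pure, $E+F \ge 1$. As $c \ge 2$ and $L \ge h+1$, we obtain
\begin{equation}
\label{eq:D}
1 + F + (L^{c-1} + Lb + h)\,E
\;\le\; 2F + (L^{c-1} + Lb + h + 1)\,E \;\le\; D
\end{equation}

We first bound $\lambda$ on the terms created by the step. Let $v^*$ be
either $t'$ or $B\sigma$ for a non-variable component $B$. Then $v^*$ arises
from a term $v$ by appending arguments, the first $b$ of which equal $t[1]$.
Here $v = t[h]$ in the case of $t'$, and $v = t[j]$ for some $2 \le j \le b$
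in the case of $B\sigma$. We claim
\begin{equation}
\label{eq:lambda}
\lambda(v^*) \le \lambda(v) + 1 + (L^{c-1} + Lb)\,E
\end{equation}
There are three cases.
\begin{itemize}
\item Suppose $v$ is compound. Then $v^*[1] = v[1]$ and
$\tau(v^*) \le \tau(v)$. Each of the slots $2,\dots,b$ is inherited from $v$
or contains $t[1]$. Hence $\lambda(v^*) \le \lambda(v) + 1 + LbE$.
\item Suppose $v = \Z$ and $t[1] = \Z$. Then $v^*$ is pure and
$\lambda(v^*) \le 1$.
\item Suppose $v = \Z$ and $t[1]$ is compound. Then slots $1,\dots,b$ of
$v^*$ contain $t[1]$, so $\lambda(v^*) \le 1 + (L^{\tau(v^*)} + Lb)\,E$. It
remains to see $\tau(v^*) \le c-1$. In the case of $B\sigma$ one of
$t[2],\dots,t[b]$ is $\Z$, so $c = 4$, while $\tau(v^*) \le 3$. In the case
of $t'$ we have $t[h] = \Z$, so $c \ge 3$. Moreover,
$t'[h] = A_h\sigma = t[1]$ is compound, so $\tau(t') = 2$.
\end{itemize}

Next we bound the weight of components. Let $B$ and $v$ be as above. Then
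$\mu(v) \le F$ and $\mu(e\sigma) \le E$. Whatever the length of $v$, only the
first $h$ arguments of $B$ can arrive in the slots $s_0,\dots,s_d$ of
$B\sigma$, and each arrives in at most one. For $B = G_j$ with $j \ge 1$ all
these arguments are $e$, so $\rho(B\sigma) \le \rho(v) + hE$. For
$B = \enc{a\,\pi}$ all of them except $\enc{\pi}$ are $e$, so
$\rho(B\sigma) \le \rho(v) + hE + \mu(\enc{\pi}\sigma)$.
With~\eqref{eq:lambda} and~\eqref{eq:D} this gives
\[
\mu(G_j\sigma) \le D \quad (j \ge 1)
\qquad\qquad
\mu(\enc{a\,\pi}\sigma) \le D + \mu(\enc{\pi}\sigma)
\]
Since also $\mu(e\sigma) \le D$, induction on $w$ shows for components of
the forms $\enc{w}$ and $\enc{w\,\xi_j}$ that
\begin{equation}
\label{eq:expr}
\mu(\enc{w}\sigma) \le |\enc{w}|\,D
\qquad\qquad
\mu(\enc{w\,\xi_j}\sigma) \le |\enc{w\,\xi_j}|\,D + \mu(y_j\sigma)
\end{equation}
Thus every non-variable component satisfies
$\mu(B\sigma) \le |r|\,D + \rho(t)$, which is less than $\mu(t)$
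by~\eqref{eq:budget}.

Finally we bound the weight of $t'$. Let $u = t[h]$. From~\eqref{eq:lambda}
and~\eqref{eq:D} we get $\lambda(t') \le \lambda(u) + D$. The sizes of
$A_1,\dots,A_{N-1}$ add up to at most $|r|-1$. Hence~\eqref{eq:rho},
\eqref{eq:expr}, and Lemma~\ref{lem:affine} yield
\[
\rho(t') \le \rho(u) + (|r|-1)\,D + \sum_{j<d} \mu(y_j\sigma)
= (|r|-1)\,D + \rho(t) - \lambda(u)
\]
Therefore $\mu(t') \le |r|\,D + \rho(t) < \mu(t)$.
\end{proof}

\begin{lemma}
\label{lem:mono}
If $t \to t'$ then $\mu(t') \le \mu(t)$.
\end{lemma}
\begin{proof}
We use induction on $t$. Head steps are covered by Lemmata~\ref{lem:weak}
and~\ref{lem:strict}. An internal step leaves $\iota$ and $\tau$ unchanged.
It replaces a compound argument by a compound term, so by the induction
hypothesis neither $\mu$ nor $\nu$ of that argument increases.
\end{proof}

We can now prove that the transformation preserves and reflects termination.

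\begin{theorem}
\label{thm:trafo}
For every word machine $W$ and every $N \ge (d+2)n+9$ the following
statements are equivalent:
(1) $W$ is mortal,
(2) $\ZZ(W)$ is terminating,
(3) $\ZZ(W)$ is innermost terminating,
(4) $\ZZ(W)$ is weakly normalizing.
\end{theorem}
\begin{proof}
The implications from (2) to (3) and from (3) to (4) hold for every TRS, and
(4) implies (1) by Lemma~\ref{lem:simulate}. It remains to construct an
infinite run of $W$ from the assumption that $\ZZ(W)$ is not terminating.

Call a ground term \emph{critical} if it is non-terminating while all its
arguments are terminating. A non-terminating ground term of least size is
critical. Let $\mu_0$ be the least weight of a critical term, and let $v$ be
any critical term of weight $\mu_0$. An infinite sequence from $v$ cannot
consist of internal steps only. So there are internal steps $v \to^* t$ and
a head step $t \to t'$ with $t'$ non-terminating. The term $t$ is critical,
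hence $\mu(t) = \mu_0$ by Lemma~\ref{lem:mono}.

We show by induction on $B$ that $B\sigma$ is terminating for every
component $B$. If $B$ is a variable then $B\sigma$ is an argument of $t$.
Otherwise $B = x_j\,B_1 \cdots B_l$ with $2 \le j \le b$ and $l < N$. The
arguments of $B\sigma$ are those of the terminating term $t[j]$, followed by
$B_1\sigma,\dots,B_l\sigma$. All of them are terminating. If $t$ is pure
then $\len(B\sigma) = l < N$, so every sequence from $B\sigma$ consists of
internal steps and is finite. If $t$ is not pure then
$\mu(B\sigma) < \mu_0$ by Lemma~\ref{lem:strict}. So $B\sigma$ is not
critical and therefore terminating.

Each argument of $t'$ is an argument of $t[h]$, an argument of $t$, or some
$A_j\sigma$. Hence $t'$ is critical and $\mu(t') \ge \mu_0$. Now
Lemma~\ref{lem:strict} shows that $t$ is pure, and Lemma~\ref{lem:weak}
shows that $\mu(t') = \mu_0$ and $\iota(t[h]) = 0$.

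Thus the argument can be repeated with $t'$ in place of $v$. We obtain an
infinite sequence
\[
v_0 \to^* t_0 \to v_1 \to^* t_1 \to v_2 \to^* \cdots
\]
in which the steps $v_i \to^* t_i$ are internal, $t_i \to v_{i+1}$ is a head
step, $t_i$ is pure, and $\iota(t_i[h]) = 0$. Since $t_{i+1}$ is pure, so
are $v_{i+1}$ and its prefix $t_i[h]$. Consequently $t_i[h]$ is $\Z$ or a
cell.

Suppose $t_i[h] = \Z$ for some $i$. By Lemma~\ref{lem:pure}(2) we then have
$t_j[h] = \Z$ and $\len(t_{j+1}) < \len(t_j)$ for all $j \ge i$, which is
impossible. So every $t_i[h]$ is a cell, and Lemmata~\ref{lem:pure}(1)
and~\ref{lem:internal} give the infinite run
$\conf(t_0) \vdash \conf(t_1) \vdash \cdots$ of $W$.
\end{proof}

\section{Undecidability and Derivational Complexity}
\label{sec:main}

All word machines $W(M_\alpha)$ have the same number $n$ of letters and the
same number $d+1$ of registers. We define the absolute constant
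$N_0 = (d+2)n+9$. For a given $N \ge N_0$ we write $\ZZ_\alpha$ for the
combinator $\ZZ(W(M_\alpha))$ of arity $N$. It is computable from $\alpha$.

\subsection{Undecidability}

\begin{theorem}
\label{thm:main}
For every $N \ge N_0$, termination is $\Pi^0_2$-complete for non-erasing,
second-order typable proper combinators of arity $N$. The same holds for
innermost termination and for weak normalization.
\end{theorem}
\begin{proof}
Membership in $\Pi^0_2$ was noted in Section~\ref{sec:pre}. By
Lemma~\ref{lem:shape} the combinator $\ZZ_\alpha$ belongs to the stated
class. By Theorem~\ref{thm:trafo} and Lemmata~\ref{lem:word}
and~\ref{lem:counter}, each of the three properties holds for $\ZZ_\alpha$
if and only if $\varphi_\alpha$ is total.
\end{proof}

The bound on the type order is optimal. If all variables have type $o$ then
the right-hand side is a variable and the combinator terminates. Duplication
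cannot be avoided either, since every step of a non-duplicating proper
combinator makes the term smaller.

By Theorem~\ref{thm:main}, neither the terminating nor the non-terminating
combinators of this class are recursively enumerable. So every sound and
effective method for proving termination fails on one of them, and the same
is true for disproving termination. The latter applies in particular to the
search for tree automata in~\cite{EZ15,NI24}, however many states are
allowed.

The construction also settles the corresponding question for individual
terms.

\begin{corollary}
\label{cor:terms}
There is a fixed non-erasing, second-order typable proper combinator for
which it is undecidable whether a given ground term has a normal form.
\end{corollary}
\begin{proof}
Let $\gamma(x)$ be the configuration of $W(M_\alpha)$ that represents the
configuration of Lemma~\ref{lem:counter}(2) and has empty registers $T$,
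$K_+$, and $K_0$. By Lemmata~\ref{lem:counter}, \ref{lem:word},
and~\ref{lem:simulate}, the term $t_{\gamma(x)}$ has a normal form in
$\ZZ_\alpha$ if and only if $\varphi_\alpha(x)$ is defined. Choose $\alpha$
such that the domain of $\varphi_\alpha$ is undecidable.
\end{proof}

\subsection{Derivational Complexity}

Terminating combinators can be as slow as arbitrary terminating TRSs, even
under innermost evaluation.

\begin{theorem}
\label{thm:dc}
For every $N \ge N_0$ there is a constant $c$ with the following properties.
Here $\ZZ$ ranges over non-erasing, second-order typable proper combinators
of arity $N$.
\begin{enumerate}
\item From every finite TRS $\RR$ one can compute a combinator $\ZZ$ that
terminates if and only if $\RR$ does. If they terminate then
$\dc_\RR(k) \le \idc_\ZZ(ck)$ for all $k \ge 1$.
\item For every computable function $f \colon \NN \to \NN$ there is a
terminating combinator $\ZZ$ such that $f(k) \le \idc_\ZZ(k)$ for all
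$k \ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m$ be the number of counters of the machines $M_\alpha$, and put
$c = 2N(m+4)$. The words in $\gamma(x)$ have total length $x+m+1$.
So~\eqref{eq:size} gives $|t_{\gamma(x)}| \le cx$ for $x \ge 1$. If
$\varphi_\alpha$ is total then $\ZZ_\alpha$ terminates, and
Lemmata~\ref{lem:counter}, \ref{lem:word}, and~\ref{lem:simulate} yield
\[
\varphi_\alpha(x) \le \idc_{\ZZ_\alpha}(cx) \qquad \text{for all $x \ge 1$}
\]
For (1) compute an index $\alpha$ of the following procedure. On input $x$
it explores all rewrite sequences of $\RR$ from the terms of size at most
$x$, which are finitely many up to renaming of variables, and returns the
greatest length. By K\"onig's lemma $\varphi_\alpha$ is total if and only if
$\RR$ terminates, and then $\varphi_\alpha(x) = \dc_\RR(x)$ for $x \ge 1$.

For (2) choose $\alpha$ with
$\varphi_\alpha(x) = \max\{f(j) \mid j < c(x+1)\}$. For $k \ge c$ and
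$x = \lfloor k/c \rfloor$ we obtain
$f(k) \le \varphi_\alpha(x) \le \idc_{\ZZ_\alpha}(cx) \le
\idc_{\ZZ_\alpha}(k)$.
\end{proof}

\section{Conclusion}
\label{sec:con}

We have shown that termination of one proper combinator of sufficiently
large arity is as hard as termination of an arbitrary finite TRS. This marks
a limit for techniques that handle head variables, such as
uncurrying~\cite{HMZ08,ZHM11} and the applicative path order
of~\cite{HSTY26}. Uncurrying a combinator yields the rule
$\Z_N(x_1,\dots,x_N) \to r$ together with the rules
$\Z_i(x_1,\dots,x_i)\,y \to \Z_{i+1}(x_1,\dots,x_i,y)$ for $0 \le i < N$.
The first rule is not recursive and the others reduce the size of terms.
Their union terminates exactly if the combinator does~\cite{HMZ08}, so the
whole difficulty lies in their interaction.

The closest undecidability result that we know is due to
Dauchet~\cite{D92}. It concerns termination of a single left-linear,
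non-overlapping rule, and its simulation relies on pattern matching. For
$\Pi^0_2$-completeness of termination of finite TRSs see~\cite{EGSZ11}. The
classical undecidability results of combinatory logic do not apply to our
problem. A combinatorially complete system is never terminating, and by
Craig's theorem no single proper combinator is complete~\cite{CF58}.

Earlier work on single combinators treats particular rules. Probst and
Studer~\cite{PS01} prove termination of $\m{J}$. Nakano and
Iwami~\cite{NI24} disprove termination of eight non-erasing combinators by
refining the method of Endrullis and Zantema~\cite{EZ15}.
Waldmann~\cite{W00} shows that it is decidable whether an $\m{S}$-term has a
normal form, and a recent preprint~\cite{S26} decides the word problem for
$\m{S}$. By Corollary~\ref{cor:terms}, Waldmann's theorem does not extend to
all non-erasing typable proper combinators.

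Several ingredients of our proof are adapted from elsewhere. Recursion by
self-application and data that select their own continuation, as in the
Scott encoding, are standard in the $\lambda$-calculus. Copyless updates are
taken from streaming string transducers~\cite{AC10}. Non-terminating terms
with terminating arguments underlie the dependency pair method~\cite{AG00}.
What we add is the layout of the rule and the weight, which together control
all ill-formed terms.

The constant $N_0$ depends on the size of a universal counter machine, and
we have not tried to minimize it. Our results therefore say nothing about
small arities. In particular we do not know whether termination is decidable
for proper combinators of arity three.

\end{document}
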